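# How Much On-Policy Experience Closes the On-Off Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient methods try to improve a policy without deploying it. Their usual surrogate, the excursion objective, is known to match the on-policy objective when the horizon $H$ is long compared with the mixing time. This work determines when the on-policy objective itself can be recovered if only a fraction $\alpha$ of the actions may depart from the behavioral policy. We assume that action ratios are at most $B$ and that all-policy concentrability is at most $C$. We use no function approximation, no mixing condition and no bound on the number of states. For stochastic target policies, an explicit objective matches the on-policy value and gradient to any accuracy $\epsilon$, and the minimax number of episodes for evaluation is $(2/\max\{\alpha,1/H\})^{\Theta(\log(1/\epsilon))}$. Any positive $\alpha$ therefore removes the dependence on the horizon. For deterministic targets the same holds if and only if $C<1+1/B$. Above this threshold, exponentially many episodes are needed for every $\alpha<1$.

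## 1 Introduction

A policy gradient method needs the return of a candidate policy and the gradient of that return. Both can be measured by running the candidate. In many applications, however, most decisions must be left to a trusted behavioral policy. Importance sampling corrects for this, at a variance that can be exponential in the horizon.

The excursion objective (Degris et al., 2012) avoids part of this correction by starting the candidate from states visited by the behavioral policy. Mambelli et al. (2024) call its difference from the on-policy objective the *on-off gap*. For finite irreducible aperiodic chains, they show that the gap vanishes as the discount factor tends to 1. They also observe that it can reverse policy rankings at smaller discount factors. Their analysis takes the candidate's value function as given, although obtaining it normally requires long runs of the candidate or a correct function approximator.

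The underlying question thus remains: at a given discount factor, in a large state space, how much of the candidate must be run to learn how it would perform?

The main contribution of this work is an answer under the standard coverage condition of offline reinforcement learning. We follow the candidate on rare, randomly chosen steps and extrapolate in their frequency. The table gives the minimax number of episodes when a fraction $\alpha<1$ of the actions may be changed and $\epsilon$ is small.

| Target policies | Coverage | Episodes |
|---|---|---|
| stochastic | any $C$ | $(2/\max\{\alpha,1/H\})^{\Theta(\log(1/\epsilon))}$ |
| possibly deterministic | $C<1+1/B$ | the same |
| possibly deterministic | $C=1+1/B$ | $\Omega(\sqrt H)$ |
| possibly deterministic | $C>1+1/B$ | $e^{\Omega(H)}$ |

In the first two rows, changing one action in a hundred gives a cost independent of the horizon. In the last row, changing ninety-nine in a hundred still leaves an exponential cost.

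## 2 Background

We consider a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,T,r,\mu)$ with standard Borel state and action spaces, transition kernel $T$, rewards in $[0,1]$ and initial distribution $\mu$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

### 2.1 Discounted Reward

The state visitation and the normalized on-policy objective of a stationary policy $\pi$ are
$$d_\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr\nolimits_\pi(s_h\in\cdot),\qquad J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge0}\gamma^h r_h .$$
Equivalently, $J(\pi)=\mathbb E_\pi[r_\tau]$, where $\tau$ is an independent time with $\Pr(\tau=h)=(1-\gamma)\gamma^h$.

### 2.2 Policy Gradient Methods

Let $b$ be the behavioral policy and let $\rho_\pi(s,a)$ be the density of $\pi(\cdot|s)$ with respect to $b(\cdot|s)$. For a parametric policy $\pi_\theta$, we assume that $\theta\mapsto\rho_{\pi_\theta}$ is differentiable in the supremum norm and that $\|\nabla_\theta\rho_{\pi_\theta}(s,a)\|_2\le G$.

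On-policy methods ascend $J(\pi_\theta)$. The excursion objective replaces $\mu$ by $d_b$. We instead keep $\mu$ and use the mixtures
$$\pi_t=(1-t)\,b+t\,\pi,\qquad 0\le t\le 1,$$
familiar from conservative policy iteration (Kakade and Langford, 2002).

## 3 Problem Formulation and Related Works

Fix $B\ge2$, $C>1$ and $\eta\in[0,1)$. Let $\Pi_B$ be the set of stationary policies $q$ with $\rho_q\le B$. Target policies belong to
$$\Pi_{B,\eta}=\{\eta b+(1-\eta)q:\ q\in\Pi_B\}.$$
We call them *stochastic* when $\eta>0$. For finitely many actions, uniform $b$ and $B=|\mathcal A|$, the stochastic case covers $\eta$-greedy policies and softmax policies with bounded logits. The case $\eta=0$ then covers all stationary policies.

**Definition 3.1 (Coverage).** The MDP has coverage $C$ if $d_q\le C\,d_b$ for every $q\in\Pi_B$.

This follows from all-policy concentrability (Munos, 2003; Chen and Jiang, 2019). It is preserved by disjoint unions of MDPs, so it allows arbitrarily many states and chains that never mix.

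**Definition 3.2 (Budget).** A learner with budget $\alpha\in[0,1]$ knows $b,\pi,\gamma,B,C,\eta$, but not $T$, $r$ or $\mu$. It runs episodes from $\mu$ and observes states, actions and rewards. Each action is drawn from $(1-\alpha)b+\alpha q$, where $q\in\Pi_B$ may depend on everything observed so far. We write $n^*(\epsilon,H,\alpha)$ for the least number of episodes that suffices, over all instances with coverage $C$ and $\pi\in\Pi_{B,\eta}$, to estimate $J(\pi)$ within $\epsilon$ with probability $2/3$.

The case $\alpha=0$ is offline, and $\alpha=1$ permits on-policy sampling. Our upper bounds use episodes of mean length $H$. Our lower bounds allow episodes of any length.

Most methods that avoid exponential variance rely on accurate models of value functions or visitation ratios (Liu et al., 2018; Kallus and Uehara, 2020). Under coverage and value realizability alone, the main results are negative. Foster et al. (2022) prove hardness for data that are not trajectories. Jia et al. (2024) prove an exponential lower bound for trajectories, with a deterministic target and concentrability polynomial in $H$. Li (2026) proves exponential lower bounds for policy learning with resets.

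Guarantees without such models have used other structure. Sekhari et al. (2021) assume transitions of rank $d$ and need $H^{O(d)}$ episodes. Hu and Wager (2023) assume mixing, and their exponent of $1/\epsilon$ grows linearly with the mixing time. Tang et al. (2020) expand the return around $b$ and prove convergence when $\|\pi-b\|_1<(1-\gamma)/\gamma$. Farias et al. (2022) use a related expansion for interventions with small effects.

We borrow three ideas.

- Cortez et al. (2022) extrapolate in a treatment probability by Lagrange interpolation, assuming that the response is a low-degree polynomial. We derive the required regularity from coverage.
- The logarithmic change of variable in Section 5 comes from the interpolation method of Barvinok (2016).
- Section 4 was guided by two finite-state results: the entrywise perturbation bound of O'Cinneide (1993) and the weight lemma of Braverman et al. (2014) for regular branching programs. Coverage takes the role that the number of states has there.

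## 4 State Visitation and Coverage

Coverage bounds visitations from above. This section shows that it also bounds their sensitivity to the policy, uniformly in $\gamma$.

We work with densities, and inequalities hold almost everywhere. Let $\lambda(ds,da)=d_b(ds)\,b(da|s)$ and $\bar f(s)=\int f(s,a)\,b(da|s)$. Define $\iota$ and $\mathcal Pf$ as the densities, with respect to $d_b$, of
$$(1-\gamma)\mu\qquad\text{and}\qquad\gamma\int T(\cdot|s,a)f(s,a)\,\lambda(ds,da).$$
The operator $\mathcal P$ is positive, $\int\mathcal Pf\,dd_b=\gamma\int f\,d\lambda$, and $\iota+\mathcal P1=1$. The visitation ratio $w_q=dd_q/dd_b$ is the unique solution in $L^1(d_b)$ of
$$w_q=\iota+\mathcal P(\rho_qw_q).\tag{1}$$
We put $\xi_q=\rho_qw_q$.

A *flow of mass $m$* is a bounded function $f$ with $\bar f=m\iota+\mathcal Pf$. Integration gives $m=\int f\,d\lambda$. Flows form a vector space containing the constants. A nonnegative flow of mass one equals $\xi_q$ for the policy with $\rho_q=f/\bar f$, where $\rho_q=1$ if $\bar f=0$.

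**Lemma 4.1.** *Suppose there are two actions, both played by $b$ with positive probability, and $\xi_q\le D$ for every stationary $q$. If at each state the two values of $\rho_\pi$ are within a factor $\kappa>1$ of each other, then*
$$\kappa^{-4D}\le w_\pi\le\kappa^{4D}.$$

All proofs are in Appendix A. The idea for this one is to study the least mass of a flow that dominates $(\xi_\pi-x)_+$, as a function of $x$. Its slopes lie in $[-1,0]$. Coverage forces the slope to rise by $1/(2D)$ each time $x$ grows by a factor $\kappa^2$ inside the range of $\xi_\pi$. That range must therefore be short.

The bounds tend to 1 as $\kappa\to1$, which gives control of derivatives. For $y\in L^1(\lambda)$, let $\mathcal Ry$ be the unique $v\in L^1(d_b)$ with $v=\mathcal P(v+y)$. When $\bar y=0$, this is the derivative of the visitation ratio at $b$ in the direction $y$.

**Lemma 4.2.** *Under coverage $C$, every bounded $y$ with $\bar y=0$ satisfies $\|\mathcal Ry\|_\infty\le16C\|y\|_\infty$.*

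For bounded $u$ with $\bar u=0$, define $M_uw=\mathcal R(uw)$ on $L^\infty(d_b)$. With $u=\rho_\pi-1$, Equation (1) becomes
$$(I-M_u)\,w_\pi=1.\tag{2}$$
Since $\|M_u\|\le16C\|u\|_\infty$, the Taylor expansion of $J$ around $b$ converges whenever $\|\rho_\pi-1\|_\infty<1/(16C)$, whatever the horizon. To reach more distant policies we need the condition
$$\eta>0\qquad\text{or}\qquad C<1+1/B.\tag{$\star$}$$

**Lemma 4.3.** *Assume coverage $C$ and $(\star)$. There is $R=R(B,C,\eta)\ge1$ such that, for every $\pi\in\Pi_{B,\eta}$ and $u=\rho_\pi-1$, the operator $I-M_u$ is invertible and $\|(I-M_u)^{-1}\|\le R$. In the two cases of $(\star)$ one may take, respectively,*
$$R=1+C(2B/\eta)^{4BC+1}\qquad\text{and}\qquad R=\frac1{1-B(C-1)}.$$

## 5 When Can the Objectives Be Aligned?

By Lemmas 4.2 and 4.3, the function $t\mapsto J(\pi_t)$ has a bounded analytic extension to a neighborhood of $[0,1]$ that does not shrink with the horizon. Its values near $t=0$ thus control its value at $t=1$. The following objective carries out this continuation.

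**Definition 5.1 (Extrapolated objective).** Let $L=128BCR$ and
$$\varphi(z)=-\frac1L\log\big(1-(1-e^{-L})z\big).$$
For $\alpha\in(0,1/2]$ and an integer $k\ge1$, set
$$z_i=\frac{\alpha i}{k},\qquad t_i=\varphi(z_i),\qquad \omega_i=\prod_{j\ne i}\frac{1-z_j}{z_i-z_j}\qquad(0\le i,j\le k),$$
and define
$$J_{\alpha,k}(\pi)=\sum_{i=0}^k\omega_i\,J(\pi_{t_i}).$$

The function $\varphi$ is increasing and convex on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $0\le t_i\le\alpha$, and each policy in the sum respects the budget $\alpha$.

**Theorem 5.2.** *Assume coverage $C$ and $(\star)$, and let $K=4RLe^L$. For every discount factor, every $\alpha\in(0,1/2]$ and all policies in $\Pi_{B,\eta}$,*
$$|J_{\alpha,k}(\pi)-J(\pi)|\le Ke^{-k/K},$$
$$\|\nabla_\theta J_{\alpha,k}(\pi_\theta)-\nabla_\theta J(\pi_\theta)\|_2\le GKe^{-k/K}.$$
*Moreover, $\sum_i|\omega_i|\le(2e/\alpha)^k$.*

**Summary.** A combination of $O(\log(1/\epsilon))$ nearly behavioral policies closes the on-off gap to $\epsilon$, in value and in gradient. The bias bound does not depend on the budget, the horizon, the mixing time or the state space. The budget enters only through the size of the weights.

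## 6 How Many Episodes Are Needed?

Our main result shows that this construction is optimal up to the constant in the exponent, and that $(\star)$ is necessary.

**Theorem 6.1.** *Fix $B\ge2$, $C>1$ and $\eta\in[0,1)$. There are positive constants $c_1,c_2,\epsilon_0,H_0$, depending only on these parameters, such that the following hold for all $\epsilon\le\epsilon_0$ and $\alpha\in[0,1]$.*

*(a) If $(\star)$ holds and $\delta=\max\{\alpha,1/H\}$, then*
$$(2/\delta)^{c_1\log(1/\epsilon)}\le n^*(\epsilon,H,\alpha)\le(2/\delta)^{c_2\log(1/\epsilon)}.$$
*The upper bound holds for all $H\ge2$, and the lower bound for $H\ge16\log^2(1/\epsilon)$.*

*(b) If $\eta=0$, $C=1+1/B$ and $H\ge H_0$, then $n^*\ge c_1(1-\alpha)\sqrt H$.*

*(c) If $\eta=0$, $C>1+1/B$ and $H\ge H_0$, then $n^*\ge\frac13e^{c_1(1-\alpha)H}$.*

*In particular, for $0<\alpha<1$, the number of episodes is bounded uniformly in the horizon if and only if $(\star)$ holds.*

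The hard instances for (b) and (c) use a deterministic target. They contain a hidden bit that the target preserves and that any other action erases. Such a bit first becomes compatible with coverage at $C=1+1/B$, where the second bound in Lemma 4.3 diverges.

The estimator behind part (a) also applies to policy optimization and to the offline policy selection task studied by Mambelli et al. (2024).

**Corollary 6.2.** *Assume coverage $C$ and $(\star)$, let $\epsilon\le1/2$, and let all policies lie in $\Pi_{B,\eta}$.*

1. *With $H(2/\delta)^{O(\log(1/\epsilon))}$ episodes, $\nabla_\theta J(\pi_\theta)$ can be estimated with mean squared error $G^2\epsilon^2$, in any parameter dimension.*
2. *Suppose $\theta$ ranges over a Euclidean space and $\nabla_\theta\rho_{\pi_\theta}(s,a)$ is uniformly Lipschitz in $\theta$. Then $N$ ascent steps with fresh estimates give $\frac1N\sum_j\mathbb E\|\nabla_\theta J(\pi_{\theta_j})\|_2^2\le O(1/N)+G^2\epsilon^2$, with a constant independent of $H$.*
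3. *A single dataset of $H^{O(\log(1/\epsilon))}\log(2N)$ behavioral episodes evaluates $N$ given policies simultaneously within $\epsilon$, with probability $2/3$.*

**Remark 6.3.** For stochastic targets, our constant $c_2$ is doubly exponential in $C$. At least one exponential is unavoidable. For $B=2$, $\eta>0$, $C\ge4$ and $\epsilon<1/8$, there is $c=c(C,\eta)>0$ such that every $\alpha>0$ satisfies
$$\liminf_{H\to\infty}n^*(\epsilon,H,\alpha)\ge c\,\alpha^{-k},\qquad k=\Big\lfloor\tfrac14\big(\tfrac{2-\eta}{\eta}\big)^{\lfloor C/4\rfloor}\Big\rfloor .$$

## 7 Discussion

Mambelli et al. (2024) use stochastic policies to make the chain irreducible. Here stochasticity has a quantitative role: with coverage, it keeps the return analytic uniformly in the horizon. This does not give a way around part (c). In those instances, adding any fixed amount of noise to the target changes its value by a constant once $H$ is large.

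Our results describe the dependence on horizon, budget and accuracy for fixed $B,C,\eta$. They require known behavioral probabilities and coverage of all of $\Pi_B$. The constants are too large to suggest a practical algorithm, and we report no experiments. Two questions remain open: the exact dependence of the exponent on $C$, and the exact growth in $H$ at $C=1+1/B$.

## 8 Conclusions

Under coverage, the on-policy value and gradient of a stochastic policy can be recovered while following the behavioral policy almost all the time. The number of episodes needed for the value is independent of the horizon for any positive budget. With no budget, it is polynomial in the horizon at each fixed accuracy. For deterministic policies, horizon-free recovery is possible exactly when $C<1+1/B$.

## Appendix A - Proofs

### A.1 Proof of Lemma 4.1

Write $\xi=\xi_\pi$, and let $\xi_-\le1\le\xi_+\le D$ be its essential infimum and supremum. For $x>0$, let $m(x)$ be the infimum of the masses of flows $f\ge(\xi-x)_+$. Since constants are flows, $m$ is finite, nonincreasing and 1-Lipschitz. For $x\in(\xi_-,\xi_+)$,
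$$m(x)\ge\int(\xi-x)_+\,d\lambda>(1-x)_+.\tag{3}$$

Fix such an $x$ and put $x_\pm=\kappa^{\pm2}x$. Choose $\beta$ with $x=\beta x_-+(1-\beta)x_+$, and set
$$\Delta=\beta(x-x_-)=(1-\beta)(x_+-x).$$
We claim that
$$\beta m(x_-)+(1-\beta)m(x_+)-m(x)\ge\frac{\Delta}{2D}.\tag{4}$$

**Step 1: the excess of an averaged flow.** Take flows $f_\pm\ge(\xi-x_\pm)_+$. Let $f=\beta f_-+(1-\beta)f_+$ have mass $m_0$. By convexity, $e=f-(\xi-x)_+$ is nonnegative. In particular, $m_0\ge m(x)$.

Let $U$ be the set of states where both actions have $\xi\le x$ or both have $\xi>x$. The flows $f$ and $f-\xi+x$ have masses $m_0$ and $m_0-(1-x)$. Both dominate $e$ everywhere. At each state of $U$, one of them equals $e$ for both actions. Hence
$$\bar e\ge\big(m_0-(1-x)_+\big)\iota+\mathcal Pe\qquad\text{on }U.\tag{5}$$
At a state outside $U$, one action has $x<\xi\le\kappa x$. For that action,
$$e\ge\beta(\xi-x_-)-(\xi-x)=\Delta\Big(1-\frac{\xi-x}{x_+-x}\Big)\ge\frac{\kappa\Delta}{\kappa+1}\ge\frac\Delta2.\tag{6}$$

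**Step 2: the excess contains the flow of a policy.** Define $q$ by $\rho_q=e/\bar e$ on $U$, with $\rho_q=1$ where $\bar e=0$. Outside $U$, let $q$ play the action in (6). Put
$$\nu=\min\{\Delta/(2D),\ m_0-(1-x)_+\}>0.$$
We show that $\nu\xi_q\le e$. Outside $U$ this follows from (6) and $\xi_q\le D$.

Let $g=(\nu w_q-\bar e)_+\mathbf 1_U$. Then $\nu\xi_q-e\le\rho_qg$ everywhere. By (1) and (5), on $U$ we have
$$\nu w_q-\bar e\le\mathcal P(\nu\xi_q-e)\le\mathcal P(\rho_qg).$$
Thus $g\le\mathcal P(\rho_qg)$ everywhere. Integration gives $\int g\,dd_b\le\gamma\int g\,dd_b$, so $g=0$.

It follows that $f-\nu\xi_q$ is a flow dominating $(\xi-x)_+$. Therefore
$$m(x)\le m_0-\nu=\max\{m_0-\Delta/(2D),\ (1-x)_+\}.$$
By (3), $m(x)\le m_0-\Delta/(2D)$. Taking the infimum over $f_\pm$ proves (4).

**Step 3: counting scales.** Dividing (4) by $\Delta$ shows that the chord slope of $m$ on $[x,x_+]$ exceeds its chord slope on $[x_-,x]$ by at least $1/(2D)$. All chord slopes lie in $[-1,0]$. Hence $(\xi_-,\xi_+)$ contains at most $\lfloor2D\rfloor$ terms of any geometric progression with ratio $\kappa^2$. This forces $\xi_->0$ and $\xi_+/\xi_-\le\kappa^{4D}$. Both $1$ and $w_\pi=\bar\xi$ lie in $[\xi_-,\xi_+]$, which proves the lemma. ∎

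### A.2 Proof of Lemma 4.2

We use a reduction to two actions. Suppose $b=pq_1+(1-p)q_0$ with $q_0,q_1\in\Pi_B$ and $0<p\le1/2$. Consider the MDP in which action $j$ means "act according to $q_j$" and the behavioral policy plays action 1 with probability $p$. It has the same $d_b$. Each of its stationary policies induces a member of $\Pi_B$, so Lemma 4.1 applies with $D=C/p$.

Let $y$ be real with $\|y\|_\infty\le1$. Take $q_1=(1+y)b$, $q_0=(1-y)b$ and $p=1/2$. For $0<x<1$, let $w_x$ be the visitation ratio of $(1+xy)b$. Lemma 4.1 gives
$$\|w_x-1\|_\infty\le\Big(\frac{1+x}{1-x}\Big)^{8C}-1=16Cx+O(x^2).$$
By (1), $(w_x-1)/x=\mathcal R(yw_x)$. Since $\mathcal P$ is a $\gamma$-contraction in $L^1$, the operator $\mathcal R$ is continuous in $L^1$. Hence $\mathcal R(yw_x)\to\mathcal Ry$ in $L^1$ as $x\to0$, and $|\mathcal Ry|\le16C$. ∎

A real operator between $L^\infty$ spaces keeps its norm on complex functions, as one sees by applying it to $\operatorname{Re}(e^{\mathrm i\phi}y)$ for a countable dense set of $\phi$. We use this below.

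### A.3 Proof of Lemma 4.3

All norms are supremum norms. It suffices to prove
$$\|w\|\le R\,\|(I-M_u)w\|\tag{7}$$
for bounded real $w$ and all $\pi\in\Pi_{B,\eta}$. Indeed, $\pi_t\in\Pi_{B,\eta}$, so (7) bounds the inverse of $I-tM_u$ by $R$ whenever it exists, for $t\in[0,1]$. Neumann series then carry invertibility from $t=0$ to $t=1$ in steps of fixed length.

Write $\pi=\eta b+(1-\eta)q$. Apply the reduction of A.2 with
$$p=1/B,\qquad q_1=q,\qquad q_0=(b-pq)/(1-p).$$
Here $0\le q_0\le2b$, so $q_0\in\Pi_B$. The operator $M_u$ depends only on $d_b$, $\gamma$ and the state transition kernels of $b$ and $\pi$, so it is unchanged. We may thus assume that there are two actions and that all stationary policies belong to $\Pi_B$.

Put $v=M_uw$ and $g=w-v$. Then $v=\mathcal P(v+uw)=\mathcal P(\rho_\pi v+ug)$. Hence
$$\zeta=\rho_\pi v+ug$$
is a flow of mass zero with $\bar\zeta=v$.

**Case $C<1+1/B$.** Assume $w\neq0$, and let $Z=B(\|v\|+\|g\|)\ge\|\zeta\|$. The functions $1\pm\zeta/Z$ are nonnegative flows of mass one. Coverage gives $1+\|v\|/Z\le C$, that is,
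$$\|v\|\le B(C-1)(\|v\|+\|g\|).$$
Therefore $\|w\|\le\|v\|+\|g\|\le\|g\|/(1-B(C-1))$.

**Case $\eta>0$.** Apply Lemma 4.1 with $D=BC$ and $\kappa=2B/\eta$. Every policy whose action ratio is at least $\eta/2$ has visitation ratio at least $c=(\eta/2B)^{4BC}$.

By homogeneity, it suffices to show that $\|g\|\le1$ implies $\|w\|\le R$. For $|x|\le x_0=c\eta/(4B)$, consider the flow of mass one
$$f_x=\xi_\pi+x\zeta=\rho_\pi\bar f_x+xug,\qquad\bar f_x=w_\pi+xv.$$
Suppose $\bar f_x\ge c/2$ almost everywhere. Then $|xug|\le c\eta/4\le\eta\bar f_x/2$, so $f_x\ge\eta\bar f_x/2$. Thus $f_x$ is the flow of a policy with action ratio at least $\eta/2$, and $c\le\bar f_x\le C$.

The continuous function $x\mapsto\operatorname{ess\,inf}\bar f_x$ therefore avoids $[c/2,c)$ on $[-x_0,x_0]$. It is at least $c$ at $x=0$, and so it is at least $c$ on the whole interval. Hence both $w_\pi\pm x_0v$ lie in $[c,C]$. This gives $\|v\|\le C/(2x_0)$ and $\|w\|\le1+2BC/(c\eta)=R$. ∎

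### A.4 Proof of Theorem 5.2

On the complex Banach space of bounded $u$ with $\bar u=0$, define
$$F(u)=\int r\,(1+u)\,\big[(I-M_u)^{-1}1\big]\,d\lambda$$
wherever the inverse exists. This function is holomorphic. Fix $u=\rho_\pi-1$. By (2), $F(tu)=J(\pi_t)$ for $t\in[0,1]$.

Suppose $\|u'-u\|\le2/L$ and $|t'-t|\le2/L$ for some $t\in[0,1]$. Since $|t'|\le2$ and $\|u\|\le B-1$, we have $\|t'u'-tu\|\le4B/L$. Lemma 4.2 then gives
$$\|M_{t'u'}-M_{tu}\|\le64BC/L=1/(2R).$$
By Lemma 4.3 and a Neumann series, $\|(I-M_{t'u'})^{-1}\|\le2R$. Also $\int|1+t'u'|\,d\lambda\le1+4B/L\le2$. Hence
$$|F(t'u')|\le4R.\tag{8}$$

Let $z_*=1+e^{-L}/2$. For $|z|\le z_*$, the number $1-(1-e^{-L})z$ has positive real part and modulus in $[e^{-L}/2,2]$. The distance from $\varphi(z)$ to $[0,1]$ is thus at most
$$\frac{\sqrt{(\log2)^2+(\pi/2)^2}}L<\frac2L .$$
So $\Phi(z)=F(\varphi(z)u')$ is holomorphic near the disc $|z|\le z_*$, and (8) bounds it by $4R$ on that disc.

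Hermite's formula for the interpolation error states that
$$E(u'):=\Phi(1)-\sum_i\omega_i\Phi(z_i)=\frac1{2\pi\mathrm i}\oint_{|z|=z_*}\frac{\Phi(z)}{z-1}\prod_{i=0}^k\frac{1-z_i}{z-z_i}\,dz.$$
Each factor in the product has modulus at most $(1-z_i)/(z_*-z_i)\le1/z_*$. Therefore
$$|E(u')|\le\frac{4R\,z_*^{-k}}{z_*-1}\le8Re^L\exp(-ke^{-L}/4).$$
At $u'=u$ we have $E(u)=J(\pi)-J_{\alpha,k}(\pi)$, which gives the value bound.

The estimate holds on the ball of radius $2/L$ around $u$. Cauchy's inequality thus gives $\|DE(u)\|\le Ke^{-k/K}$. Each unit direction in $\theta$ corresponds to a direction in $u$ of norm at most $G$. This gives the gradient bound.

Finally,
$$\sum_i|\omega_i|\le\Big(\frac k\alpha\Big)^k\sum_i\frac1{i!\,(k-i)!}=\frac{(2k/\alpha)^k}{k!}\le(2e/\alpha)^k.\qquad∎$$

### A.5 Proof of the Upper Bound in Theorem 6.1 and of Corollary 6.2

Set
$$\alpha'=\max\Big\{\min\{\alpha,\tfrac12\},\ \frac1{B\sqrt{2H}}\Big\}\in\Big[\frac{\delta}{2B},\frac12\Big].$$
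For each $t\le\alpha'$ we give unbiased one-episode estimates of $J(\pi_t)$ and its gradient. Write $u_h=\rho_\pi(s_h,a_h)-1$.

*If $t\le\min\{\alpha,1/2\}$*, run $\pi_t$. Use $r_\tau$ for the value and $r_\tau\sum_{h\le\tau}\nabla_\theta\log(1+tu_h)$ for the gradient. The summands are martingale differences of norm at most $tG/(1-t)\le G$. The second moments are therefore at most $1$ and $HG^2$.

*If $t\le1/(B\sqrt{2H})$*, run $b$. With $W_h=\prod_{j\le h}(1+tu_j)$, use $r_\tau W_\tau$ and $r_\tau\nabla_\theta W_\tau$. The vector $Z_h=(W_h,\nabla_\theta W_h/G)$ is a martingale starting from $Z_{-1}=(1,0)$, and $\|Z_h-Z_{h-1}\|_2\le tB\|Z_{h-1}\|_2$. Hence
$$\mathbb E\|Z_\tau\|_2^2\le(1-\gamma)\sum_{h\ge0}\gamma^h\Big(1+\frac1{2H}\Big)^{h+1}\le3.$$

Take $k=\lceil K\log(2K/\epsilon)\rceil$ and estimate $J_{\alpha',k}$ by averaging $n_0$ episodes at each node. By Theorem 5.2, the bias is at most $\epsilon/2$ and the variance is at most $3(2e/\alpha')^{2k}/n_0$. With $n_0=\lceil36(2e/\alpha')^{2k}/\epsilon^2\rceil$, Chebyshev's inequality gives error at most $\epsilon$ with probability $2/3$. The total number of episodes is $(k+1)n_0=(2/\delta)^{O(\log(1/\epsilon))}$.

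Using $\lceil H\rceil n_0$ episodes per node proves part 1 of the corollary. For part 3, take $\alpha=0$, so that all policies share the same data. The median of $O(\log(2N))$ independent estimates and a union bound give the claim.

For part 2, the bound (8) and Cauchy's inequality control $DF$ and $D^2F$ on the convex set $\{\rho_\pi-1:\pi\in\Pi_{B,\eta}\}$, independently of $H$. Hence $\nabla_\theta J$ is $\Lambda$-Lipschitz for some $\Lambda$ independent of $H$. A step $\theta\mapsto\theta+\hat g/\Lambda$ increases $J$ by at least
$$\big(\|\nabla_\theta J\|_2^2-\|\hat g-\nabla_\theta J\|_2^2\big)/(2\Lambda).$$
Summing and using $0\le J\le1$ gives the bound $2\Lambda/N+G^2\epsilon^2$. ∎

### A.6 Proof of the Lower Bounds in Theorem 6.1

There are two actions. The behavioral policy plays action 1 with probability $p=1/B$, so every stationary policy is in $\Pi_B$. The target is $\pi=\eta b+(1-\eta)q$, where $q$ always plays 1.

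Put $x_h=1$ if $a_h=1$, and $x_h=-1/(B-1)$ otherwise. Its mean is $0$ under $b$ and $1-\eta$ under $\pi$. Every learner with budget $\alpha$ satisfies
$$|\mathbb E[x_h\mid\text{past}]|\le\alpha,\qquad\Pr(a_h=1\mid\text{past})\le p_\alpha:=1-\frac{1-\alpha}2.\tag{9}$$

Each construction is a finite controlled chain that is absorbed at a time $N$ in a state $Y\in\{-1,1\}$, with $\mathbb EN$ bounded over all controls. Call an action rule *blind* if it does not observe the transient states. Under such a rule, let
$$\psi=\mathbb E[Y\mid N,a_0,\dots,a_{N-1}].$$
This function is determined by the chain alone. The next lemma uses the standard device of hiding latent states behind random labels (Sekhari et al., 2021; Foster et al., 2022; Jia et al., 2024).

**Lemma A.1.** *Suppose the chain has coverage $C$ and $\mathbb E_\pi[\gamma^NY]>2\epsilon$. If $\mathbb E|\psi|\le\Delta$ for every blind rule satisfying (9), then $n^*\ge1/(3\Delta)$.*

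*Proof.* Consider two MDPs, one absorbed at $Y$ and the other at $-Y$. In both, the reward is 1 in the absorbing state $+1$ and 0 elsewhere. Their values of $J(\pi)$ differ by $\mathbb E_\pi[\gamma^NY]>2\epsilon$.

Replace each transient state $z$ by pairs $(z,i)$, where $i$ is drawn uniformly from $\{1,\dots,M\}$ at every step. Relabel these pairs by a uniformly random permutation. This preserves values and coverage.

Until an index $i$ repeats, each observed label is uniform among the unused labels, independently of the latent process. Over $n$ episodes, the probability of a repetition tends to zero as $M\to\infty$, uniformly over learners. Up to this probability, the learner is a randomized blind rule.

Couple the two blind experiments for as long as their observations agree. In each episode, the actions and $N$ can be taken equal. The final signs then have conditional means $\pm\psi$, so they can be coupled to differ with probability $|\psi|$. The total variation distance is thus at most $n\Delta+o(1)$. Success with probability $2/3$ on both families requires distance at least $1/3$. ∎

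**Part (a).** Let $\beta=\min\{C-1,1/4\}$ and
$$k=\Big\lfloor\frac{\log(8\epsilon)}{\log(\beta(1-\eta))}\Big\rfloor,\qquad\ell=\Big\lfloor\frac H{2k}\Big\rfloor.$$
For small $\epsilon$ we have $16\le k\le\log(1/\epsilon)$. The assumption on $H$ then gives $\ell\ge\sqrt H$.

Split the first $N=k\ell$ steps into $k$ blocks of length $\ell$. At the start, choose one hidden time uniformly in each block. The state consists of the current time, the hidden times and a sign $\sigma$, initially $1$. At each hidden time $h$, multiply $\sigma$ by a fresh random sign of mean $\beta x_h$. At the end set $Y=\sigma$.

Condition on the hidden times. Before the first update, $\sigma=1$ under every policy. Afterwards each value of $\sigma$ has probability $1/2$ under $b$, and at most $(1+\beta)/2$ under any policy. So coverage holds. Since $N\le H/2$,
$$\mathbb E_\pi[\gamma^NY]\ge\tfrac12(\beta(1-\eta))^k\ge4\epsilon.$$

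Let $X_j$ be the average of $x_h$ over block $j$. Then $\psi=\prod_j\beta X_j$. By (9) and the orthogonality of martingale differences,
$$\mathbb E\big[|X_j|\mid\text{earlier blocks}\big]\le\alpha+\ell^{-1/2}.\tag{10}$$
Hence $\mathbb E|\psi|\le\big(\beta(\alpha+H^{-1/4})\big)^k\le(\delta/2)^{k/4}$. Lemma A.1 gives $n^*\ge\frac13(2/\delta)^{k/4}\ge(2/\delta)^{k/8}$.

For the remaining parts we bound visitations as follows. Suppose $V\ge0$ vanishes after absorption and, for both actions,
$$V(z)\ge\mathbf 1\{z=z^*\}+\mathbb E[V(z')\mid z,a].\tag{11}$$
Summing over time shows that every policy visits $z^*$ at most $\mathbb EV(z_0)$ times in expectation.

**Part (b).** Let $\beta=p/4$ and $\kappa=\sqrt{2B/H}$, with $H$ large. The transient state is a sign $\sigma$, initially uniform.

- Action 0 causes absorption with probability $\kappa$. Otherwise it redraws $\sigma$ uniformly.
- Action 1 causes absorption with probability $2\kappa/(1+\kappa)$. Otherwise it sets $\sigma=1$ with probability $\beta\kappa$, and leaves $\sigma$ unchanged with the remaining probability.

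At absorption, $Y$ has mean $\beta\sigma$. Under every rule $\mathbb EN\le1/\kappa$, so $\mathbb E\gamma^N\to1$ as $H\to\infty$.

For either sign $z^*$, take $V(z^*)=(1+\kappa)/(2\kappa)$ and $V(-z^*)=(1-\kappa)/(2\kappa)$. Direct substitution verifies (11). Every policy thus visits $z^*$ at most $1/(2\kappa)$ times in expectation.

Under $b$, the absorption probability per step is
$$\kappa_b=\kappa\Big(1-p+\frac{2p}{1+\kappa}\Big)\le\kappa(1+p-p\kappa).$$
Given survival, past actions are independent and equal 1 with probability at most $1/2$. The current run of 1s therefore has mean length at most one, and each sign has conditional probability at least $(1-\beta\kappa)/2$. The discounted survival time is at least $1/(\kappa_b+1/H)$. Using $1/H=p\kappa^2/2$, the visitation ratio of either sign is at most
$$\frac{\kappa_b+1/H}{\kappa(1-\beta\kappa)}\le\frac{1+p-p\kappa/2}{1-p\kappa/4}\le1+p.$$
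At the absorbing states the ratio is at most $(1+\beta)/(1-\beta)+o(1)<1+p$. So coverage holds.

Under the target, the probability that $\sigma$ is set to 1 before absorption tends to $\beta/(2+\beta)$. Hence $\mathbb E_\pi[\gamma^NY]\to\beta^2/(2+\beta)>0$.

Let $Q$ count the consecutive 1s immediately preceding the final action. Then $|\psi|\le\kappa Q$. Summing over the time at which the last $j$ of these actions begin gives
$$\Pr(Q\ge j)\le\mathbb EN\cdot p_\alpha^j\cdot2\kappa\le2p_\alpha^j.$$
Thus $\mathbb E|\psi|\le4\kappa/(1-\alpha)$ for $\alpha<1$, and Lemma A.1 proves (b).

**Part (c).** Choose $\beta\in(0,1/4]$ such that
$$\frac{(1+p)(1+2\beta)}{(1-\beta)^2}\le C,\tag{12}$$
and let $k=\lfloor\beta^2H\rfloor$. The state is a stage $j\in\{1,\dots,k\}$ together with a sign $\sigma$. Initially $j=1$ and $\mathbb E\sigma=\beta$.

- Action 0 redraws $\sigma$ uniformly and, independently, advances the stage with probability $\beta$.
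- Action 1 keeps $\sigma$ and advances the stage with probability $2\beta$.

Advancing from stage $k$ causes absorption, and $Y$ has mean $\beta$ times the updated sign. Under every rule $\mathbb EN\le k/\beta\le\beta H$, so $\mathbb E\gamma^N\ge1-\beta$.

Fix $z^*=(j,\sigma)$. Let $V=1+1/(2\beta)$ at $z^*$ and at earlier stages. Let $V(j,-\sigma)=1/(2\beta)$, and let $V=0$ at later stages. This satisfies (11), so every policy visits $z^*$ at most $(1+2\beta)/(2\beta)$ times in expectation.

Under $b$, each step ends the current stage with probability $(1+p)\beta$. Multiplying the discounted time in stage $j$ by this probability gives the expected discount at the last step of that stage, which is at least $1-\beta$. Given the actions and stages, each sign has probability at least $(1-\beta)/2$. The discounted number of visits to $z^*$ under $b$ is therefore at least
$$\frac{(1-\beta)^2}{2(1+p)\beta}.$$
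At the absorbing states, the visitation ratio is at most $(1+\beta)/(1-\beta)^2$. Coverage follows from (12).

Finally, $\mathbb E_\pi[\gamma^NY]\ge\beta^2(1-\beta)$. On the other hand, $\psi=0$ unless every action is 1, and there are at least $k$ actions. Hence $\mathbb E|\psi|\le p_\alpha^k\le e^{-(1-\alpha)k/2}$, and Lemma A.1 proves (c). ∎

### A.7 Proof of Remark 6.3

Let $m=\lfloor C/4\rfloor$, $\kappa=(2-\eta)/\eta$ and $k=\lfloor\kappa^m/4\rfloor$. We may assume $k\ge1$.

Modify the construction for part (a) by generating each of the $k$ random signs from a fresh walk on $\{1,\dots,2m\}$. The walk starts uniformly and uses $n_1$ hidden times, each in its own block of length $\ell=\lfloor H/(2kn_1)\rfloor$. At a hidden time $h$ it moves by $x_h\in\{-1,1\}$, staying in place if it would leave the interval. Its output is $+1$ if it ends in the upper half and $-1$ otherwise.

Under $b$ the walk stays uniform. Given the hidden times, each reachable pair of position and running sign then has probability at least $1/(4m)$. So coverage holds.

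Under $\pi$, the stationary probability of the lower half is $1/(1+\kappa^m)$. For a sufficiently large $n_1=n_1(C,\eta)$, each output therefore has mean at least $1-2\kappa^{-m}$. It follows that $\mathbb E_\pi[\gamma^NY]\ge\frac12(1-2k\kappa^{-m})\ge1/4$.

Given the actions, the mean of an output is a multi-affine function of its $n_1$ block averages. It is bounded by 1 on $[-1,1]^{n_1}$ and vanishes at the origin. Its modulus is thus at most the sum of the moduli of those averages. By (10),
$$\mathbb E|\psi|\le\big(n_1(\alpha+\ell^{-1/2})\big)^k.$$
Applying Lemma A.1 and letting $H\to\infty$ gives the claim with $c=n_1^{-k}/3$. ∎
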